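# One Seed for Many Distributions: A Consistent Coupling Costs Exactly a Factor m − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual models and common random numbers generate several distributions from one random seed, and work best when the resulting samples are close. Optimal transport gives the closest coupling of two distributions, but the optimal couplings of three or more are usually incompatible. How much must each pair lose for a single seed to serve them all? The loss was known to be at most logarithmic in the number of distributions for metric costs, and unbounded over all distributions for squared error. We determine it exactly for squared error. Any $m$ distributions on a Hilbert space have one joint coupling in which every pair is within a factor $m-1$ of its optimal transport cost, and no smaller factor is possible, even in the plane. The coupling glues pairwise plans along a random spanning tree, and the main step bounds its cost by effective resistance. For the $q$-th power of any metric, $q>1$, we show that the worst-case factor is $\Theta_q(m^{q-1})$. Finally, it is NP-hard to distinguish families that lose nothing from families that lose $m^{1-\varepsilon}$, so the construction is also nearly optimal as an approximation algorithm.

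## 1 Introduction

Many learning methods draw one source of randomness and reuse it under several conditions. A structural causal model passes the same exogenous noise through each treatment [18, 20]. A simulator compares policies on the same seed. A conditional generator edits a sample by keeping its latent variable and changing its label. In each case the distributions $P_1,\dots,P_m$ are fixed by the problem, while their *coupling*, the joint law of the samples $X_1,\dots,X_m$, is left to the designer.

For two distributions, the coupling with the least mean squared difference is the optimal transport plan, with cost $W_2^2(P_1,P_2)$. With more distributions, these plans conflict. Consider a rotor with identical blades, turned in $m$ equal steps through the angle between two blades. Let $P_i$ be the position of a random blade tip at step $i$. Between consecutive steps, the optimal plan follows each blade. After $m$ steps the distribution is back where it started, but every blade has taken the place of its neighbor. A joint coupling must therefore jump from one blade to another somewhere along the way.

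Angel and Spinka [2] asked how well all pairs can be coupled at once under a general cost. Li and Anantharam [17] developed this question as *pairwise multi-marginal optimal transport*. They proved that $m$ distributions lose at most a factor $23.1\log m$ when the cost is a metric. For squared error in dimension at least two, they proved that no finite factor works for all distributions simultaneously. To our knowledge, the loss for $m$ distributions under squared error has remained undetermined. This is the case that governs variances.

We show that the rotor is the worst case. The matching construction chooses conductances $c_{ij}\ge0$, draws a spanning tree with probability proportional to the product of its conductances, and samples along the tree using the pairwise optimal plans. We prove that

$$
\boxed{\;\mathbb E\|X_i-X_j\|^2\;\le\;R_c(i,j)\sum_{k<l}c_{kl}\,W_2^2(P_k,P_l)\;}\tag{1}
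$$

for every pair, where $R_c$ is effective resistance. A suitable choice of $c$ makes the right side at most $(m-1)W_2^2(P_i,P_j)$ for all pairs together.

Random trees are a standard tool for metric costs [5, 10, 15], where the analysis adds up distances along a path. Our proof uses cancellation between the steps of a path instead. It extends the bound for volume sampling in linear regression [9] from translations to arbitrary transport plans, which need not commute.

We make three contributions.

- **First**, we determine the worst-case loss for squared error. It is exactly $m-1$, for every $m\ge2$ and every dimension at least two (Theorems 1–3).
- **Second**, we determine its order for every exponent $q>1$. It is $\Theta_q(m^{q-1})$, and the upper bound holds in every complete separable metric space (Theorem 4).
- **Third**, we derive sharp bounds for counterfactual variances, weighted multi-marginal transport and linear programming relaxations. We also show that no efficient algorithm has an approximation factor $m^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$ (Section 4).

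## 2 A Shared Seed Cannot Be Optimal for Every Pair

We first define the quantity of interest and relate it to three learning problems. We then compute what the rotor forces, and explain why earlier constructions do not settle the question.

### 2.1 Counterfactuals, Simulation and Rounding Ask for the Same Coupling

**The coupling ratio.** Let $P_1,\dots,P_m$ be probability measures with finite $q$-th moments on a complete separable metric space $(\mathcal X,d)$. Write $W_q^q(P_i,P_j)$ for the minimum of $\mathbb E\,d(X,Y)^q$ over couplings of $P_i$ and $P_j$. The minimum is attained [21, Theorem 4.1]. Following [17], the *coupling ratio* $r_q(P_1,\dots,P_m)$ is the infimum of the numbers $r\ge1$ for which some joint law with $X_i\sim P_i$ satisfies

$$
\mathbb E\,d(X_i,X_j)^q\le r\,W_q^q(P_i,P_j)\qquad\text{for all }i,j.
$$

**Three readings.** In causal inference, $P_i$ is the outcome law under treatment $i$. A coupling is a structural model, and $X_i-X_j$ is an individual treatment effect. In simulation, $X_i-X_j$ is the common-random-number estimate of a difference of means. In graphical models, a linear program returns one distribution per variable and one plan per pair, and a coupling rounds them to a joint assignment. In all three, the ratio measures the price of using one joint law for every comparison.

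### 2.2 A Hidden Rotation Forces a Factor of m − 1

Fix $m\ge3$ and a number of blades $N\ge2$. Identify $\mathbb R^2$ with $\mathbb C$. The *rotor family* is

$$
P_i=\mathrm{Unif}\bigl\{e^{2\pi\sqrt{-1}\,k/(mN)}:\ k\equiv i\pmod m\bigr\},\qquad i=1,\dots,m.
$$

Let $s_k=2\sin\bigl(\pi k/(mN)\bigr)$ be the length of a chord spanning $k$ steps.

**Theorem 1 (Rotor lower bound).** *For every $q\ge1$, the rotor family satisfies*

$$
r_q(P_1,\dots,P_m)\ \ge\ \frac{m-1+(s_{m-1}/s_1)^q}{m}\ \xrightarrow[N\to\infty]{}\ \frac{m-1+(m-1)^q}{m}.
$$

*For $q=2$ the limit is $m-1$, and it is also approached by mixtures of nondegenerate Gaussians.*

(Proof in Appendix A.1.)

Some neighboring pair must absorb the jump with probability at least $1/m$, and the jump is about $m-1$ times longer than an optimal move. For $q=1$ this gives a factor below two. For $q=2$ it gives a linear loss, already about $4m/\pi^2$ with two blades. Smooth positive densities do not remove the obstruction.

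### 2.3 Earlier Couplings Do Not Settle Convex Costs

| Cost | Family | Worst-case ratio | Where |
|---|---|---|---|
| Convex function of $\lvert x-y\rvert$ on $\mathbb R$ | all laws | $1$ | quantile coupling |
| $\mathbf 1\{x\ne y\}$ | countably many laws | at most $2$ | [2, 15] |
| $\Vert x-y\Vert^q$ on $\mathbb R^n$, $q<1$ | all laws | $\Theta_q(n^{q/2})$ | [17] |
| Any metric | $m$ laws | at most $23.1\log m$ | [17] |
| $\Vert x-y\Vert^q$ on $\mathbb R^n$, $q\ge1$, $n\ge2$ | all laws | infinite | [17] |
| $\Vert x-y\Vert^2$, dimension at least $2$ | $m$ laws | **exactly $m-1$** | Theorem 3 |
| $q$-th power of a metric, $q>1$ | $m$ laws | **$\Theta_q(m^{q-1})$** | Theorem 4 |

**Table 1: What one seed can guarantee for every pair.** The last two rows are proved here.

**How existing methods choose a coupling.** Gumbel-max models [20] and transport from a fixed reference measure [19] assign a sampler to each distribution without looking at the others. By the fifth row of Table 1, no such rule has a bounded ratio for squared error in the plane. Lorberbom et al. [18] learn a mechanism adapted to a family of categorical distributions. Transport-based counterfactuals [8] use the optimal plan for each pair, but these plans do not compose coherently across more than two treatments [3]. Multi-marginal transport optimizes a chosen objective over all joint laws [12], but does not by itself compare the result with the pairwise optima.

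**What elementary arguments give.** For $q>1$ and a finite support in $\mathbb R^n$, Proposition 8 of [17] bounds the ratio in terms of the dimension and the aspect ratio of the support. A bound depending only on $m$ comes from sampling along a minimum spanning tree for $W_2$. The tree path from $i$ to $j$ has at most $m-1$ edges, none longer than $W_2(P_i,P_j)$, so $r_2\le(m-1)^2$. On the rotor, the minimum spanning tree is a path whose two ends receive the whole jump. The next section spreads this loss by randomizing the tree.

## 3 Random Spanning Trees: Optimal Couplings from Pairwise Plans

The construction starts from arbitrary pairwise plans, which need not be optimal. We define it, bound the cost of every pair, and choose its parameters. We then turn to other exponents.

### 3.1 Gluing Plans Along a Tree

Let $P_1,\dots,P_m$ have finite second moments on a separable real Hilbert space. For each pair $e=\{i,j\}$, fix a coupling $\pi_e$ of $P_i$ and $P_j$, and write

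$$
D_e=D_{ij}=\mathbb E_{\pi_e}\|X_i-X_j\|^2 .
$$

Given a tree $T$ on a subset of $[m]$, sample any one vertex from its marginal. Then sample each further vertex, given its parent, from the conditional law of the plan on their edge. The resulting Markov law $Q_T$ has vertex marginals $P_i$ and edge marginals $\pi_e$. It does not depend on the starting vertex, and its restriction to a subtree $T'$ is $Q_{T'}$.

**Definition 1 (Spanning-tree coupling).** Let $c=(c_e)$ be nonnegative conductances whose support is a connected graph on $[m]$. Set

$$
w(T)=\prod_{e\in T}c_e,\qquad Z(c)=\sum_{T\text{ spanning tree}}w(T).
$$

The *spanning-tree coupling* $Q_c$ draws $T$ with probability $w(T)/Z(c)$ and then draws $(X_1,\dots,X_m)\sim Q_T$.

Every marginal of $Q_c$ is exact. The approximation lies only in the costs of pairs that the sampled tree does not join directly.

### 3.2 Effective Resistance Bounds the Cost of Every Pair

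Kirchhoff's formula expresses the effective resistance between $i$ and $j$ as

$$
R_c(i,j)=\frac{\partial\log Z(c)}{\partial c_{ij}},\tag{2}
$$

also when $c_{ij}=0$. The reader may take (2) as its definition. Since $Z$ is homogeneous of degree $m-1$,

$$
\sum_{i<j}c_{ij}R_c(i,j)=m-1.\tag{3}
$$

**Theorem 2 (Resistance bound).** *For any plans $(\pi_e)$, any conductances with connected support, and every pair $i\ne j$,*

$$
\mathbb E_{Q_c}\|X_i-X_j\|^2\le R_c(i,j)\sum_e c_eD_e .
$$

*The same holds if each $X_i$ is a label in a standard Borel space and enters all costs through a square-integrable Hilbert-valued feature $\varphi_i(X_i)$.*

(Proof in Appendix A.2.)

The displacement $X_j-X_i$ is a sum of increments along a random path, so the difficulty lies in their inner products. Deleting two edges of the path isolates a subtree between them. The two increments are conditionally independent given the samples on that subtree. We add nonnegative terms indexed by subgraphs with one cycle, and group all inner products by the isolated subtree. Each group is then a sum of diagonal terms minus a square. Dropping the square leaves the right side of the theorem.

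If every plan acts as a fixed translation, the calculation is the one behind volume sampling for least squares [9], with the incidence matrix of the graph as the design. There it follows from determinant identities. Subgraphs with cycles also appear in the determinant formulas of Forman [11] and Kenyon [13] for Laplacians with a connection. Our proof needs no determinant, which allows it to handle general Markov kernels.

### 3.3 An Optimal Design Gives the Sharp Constant

It remains to balance the resistances against the costs. When all $D_e$ are positive, take

$$
c^\star\in\arg\max\Bigl\{Z(c):\ c\ge0,\ \sum_ec_eD_e=m-1\Bigr\}.\tag{4}
$$

This is a D-optimal design problem. Its optimality condition, an instance of the Kiefer–Wolfowitz theorem [16], is $R_{c^\star}(i,j)\le D_{ij}$ for every pair.

**Theorem 3 (The exact price of one seed).** *For any $m\ge2$ and any plans $(\pi_e)$, some mixture of the tree laws $Q_T$ satisfies*

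$$
\mathbb E\|X_i-X_j\|^2\le(m-1)\,D_{ij}\qquad\text{for all }i\ne j.
$$

*If all $D_e>0$, the mixture $Q_{c^\star}$ does. Consequently, in every separable Hilbert space of dimension at least two,*

$$
\sup_{P_1,\dots,P_m}r_2(P_1,\dots,P_m)=m-1 .
$$

(Proof in Appendix A.3.)

The theorem needs no densities, bounded supports or deterministic transport maps. It also shows an abrupt dependence on dimension. The worst-case ratio is $1$ on the line and $m-1$ in the plane, and further dimensions add nothing.

### 3.4 Other Exponents and Other Metrics

Theorem 2 uses inner products. Without them we lose the exact constant but keep the order of growth.

**Theorem 4 (All exponents above one).** *Let $q>1$. Any $m$ laws with finite $q$-th moments on a complete separable metric space satisfy*

$$
r_q(P_1,\dots,P_m)\le C_q\,m^{q-1},\qquad C_q=136^q\Bigl(1+\frac{2^{q-1}}{(1-2^{1-q})^2}\Bigr).
$$

*The order $m^{q-1}$ is optimal, already in the Euclidean plane.*

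(Proof in Appendix A.4.)

The proof builds a tree from the random partitions of Calinescu, Karloff and Rabani [6], as in [10]. Contracting very short edges, a device used by Bartal [5], would leave an extra factor $\log m$ in the standard estimate. We remove it by shortening each edge according to the number of points near it. A close pair can then be separated only inside a heavily populated ball, where the partition's logarithmic factor is small.

## 4 Consistent Couplings: Consequences and Computational Limits

We return to the problems of Section 2.1, and then ask whether an efficient algorithm could do much better on individual instances.

### 4.1 The Same Constant Governs Variances and Relaxations

Write $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$.

**Corollary 5 (Three sharp bounds).** *Each statement below holds for all $m\ge2$. In none of them can $m-1$ be replaced by a smaller constant, even in the plane.*

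1. *Let $v_{ij}$ be the least value of $\operatorname{Var}(X_i-X_j)$ over couplings of $P_i$ and $P_j$. One joint law satisfies $\operatorname{Var}(X_i-X_j)\le(m-1)v_{ij}$ for all pairs.*

2. *For weights $a_{ij}\ge0$,*
$$
\inf_{X_i\sim P_i}\ \sum_{i<j}a_{ij}\,\mathbb E\|X_i-X_j\|^2\le(m-1)\sum_{i<j}a_{ij}W_2^2(P_i,P_j).
$$

3. *Consider minimizing $\sum_i\theta_i(x_i)+\sum_{i<j}a_{ij}\|\varphi_i(x_i)-\varphi_j(x_j)\|^2$ over finite label sets, with $\theta_i,a_{ij}\ge0$. The minimum is at most $m-1$ times the value of the local relaxation [22], which optimizes over vertex marginals and pairwise plans consistent with them.*

(Proof in Appendix A.5.)

**Computing the coupling.** For finitely supported laws, the pairwise plans are linear programs, and a weighted spanning tree can be sampled in polynomial time. In parts 2 and 3, one simply takes $c=a$ on each connected component; (3) then gives the factor $m-1$.

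For the guarantee on every pair, merge equal laws and apply Khachiyan's algorithm [14] to the vectors $(\mathbf e_i-\mathbf e_j)/\sqrt{D_{ij}}$, which span a space of dimension $m-1$. In a number of arithmetic operations polynomial in $m$ and $1/\eta$, it returns probability weights $p_e$ such that $c_e=p_e/D_e$ satisfies $R_c(i,j)\le(1+\eta)(m-1)D_{ij}$. Since $\sum_ec_eD_e=1$, Theorem 2 gives the ratio $(1+\eta)(m-1)$. The joint law is never stored as a table.

### 4.2 Efficient Algorithms Cannot Do Much Better

Many families have ratio far below $m-1$, so one might hope to compute a nearly best coupling for each family. Multi-marginal transport is known to be NP-hard [1]. For our problem, the hardness extends to almost the whole range of possible ratios.

**Theorem 6 (Hardness of approximation).** *Fix $\varepsilon\in(0,1)$. Given $m$ laws on $\mathbb R^n$, each uniform on at most six rational points, with $n$ part of the input, it is NP-hard to distinguish*

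$$
r_2(P_1,\dots,P_m)=1\qquad\text{from}\qquad r_2(P_1,\dots,P_m)>m^{1-\varepsilon}.
$$

*It is also NP-hard to approximate the infimum in Corollary 5(2) within a factor $m^{1-\varepsilon}$, even with weights in $\{0,1\}$.*

(Proof in Appendix A.6.)

The reduction replaces each edge of a coloring instance by a slowly moving chain of distributions. A proper coloring lets every chain move in small steps. Any other coloring forces a long jump, as on the rotor.

## 5 Conclusion

A single seed for $m$ distributions costs a factor of exactly $m-1$ in worst-case squared error. A rotation that leaves a distribution unchanged forces this loss, and a weighted random spanning tree never loses more.

**For causal inference, pairwise bounds need not be jointly attainable.** Each treatment contrast has a smallest variance compatible with the interventional laws. With $m$ treatments and vector outcomes, every structural model may exceed one of these minima by a factor close to $m-1$.

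**For simulation, the sampler must depend on the family.** No rule that treats each distribution separately has a bounded ratio in the plane. Pairwise plans and one convex design problem suffice for the optimal worst-case guarantee.

**For graphical models, the integrality gap is independent of the number of labels.** With squared feature distances, the local relaxation has worst-case gap $m-1$, and tree rounding achieves this bound.

**Limitations.** The guarantees are worst-case statements about known distributions. They do not include the error of estimating plans from samples, and structured families can have much smaller ratios. The exact constant is proved only for squared Hilbert distances. The constant $C_q$ is not optimized.

**Open directions.** (i) Does the constant $m-1$ hold for the square of every metric? (ii) Is the rotor bound exact for $q>2$? (iii) Suppose only the edges of a given graph are compared. If its longest cycle has length $\ell$, the rotor forces a ratio of $\ell-1$. Is this always the worst case?

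## A Proofs

### A.1 Proof of Theorem 1

Cyclic families give lower bounds on coupling ratios in [17], and a rotating pair of atoms is a standard example of unstable optimal maps [19]. The sharp constant comes from taking many blades.

Read indices cyclically, so $P_{m+1}=P_1$. The supports of $P_i$ and $P_{i+1}$ are at distance $s_1$, and rotation by one step moves every atom exactly this far. Hence $W_q(P_i,P_{i+1})=s_1$.

Choose any atom $x_i$ of each $P_i$, with exponent $k_i$. Let $\delta_i\in(-mN/2,\,mN/2]$ represent $k_{i+1}-k_i$ modulo $mN$. Then

$$
\delta_i\equiv1\pmod m,\qquad \sum_{i=1}^m\delta_i\equiv0\pmod{mN}.
$$

Since $N\ge2$, the $\delta_i$ cannot all equal $1$. Any other integer congruent to $1$ modulo $m$ has absolute value at least $m-1$. As $s_k$ increases on $[0,mN/2]$,

$$
\sum_{i=1}^m\|x_{i+1}-x_i\|^q\ge(m-1)s_1^q+s_{m-1}^q.\tag{5}
$$

Under a coupling with ratio $r$, the expectation of the left side is at most $r\,m\,s_1^q$. This proves the bound. The limit follows from $s_{m-1}/s_1\to m-1$.

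For the last claim, convolve each $P_i$ with $\mathcal N(0,\sigma^2I_2)$. Neighboring laws stay within $W_2$-distance $s_1$, by using the same Gaussian for both. Given any coupling $(X_i^\sigma)$ of the smoothed laws, sample for each $i$ its mixture center $X_i$ conditionally on $X_i^\sigma$. Then $\mathbb E\|X_i^\sigma-X_i\|^2=2\sigma^2$. Minkowski's inequality and (5) give

$$
\Bigl(\sum_i\mathbb E\|X_{i+1}^\sigma-X_i^\sigma\|^2\Bigr)^{1/2}\ge\bigl((m-1)s_1^2+s_{m-1}^2\bigr)^{1/2}-2\sigma\sqrt{2m}.
$$

Let $\sigma\to0$, and then $N\to\infty$. ∎

### A.2 Proof of Theorem 2

Let $G$ be the support graph of $c$. For an edge set $A$, put $w(A)=\prod_{e\in A}c_e$.

**Step 1: chains along walks.** For a walk $\omega=(v_0,\dots,v_k)$ in $G$, let $(Y_0,\dots,Y_k)$ be the Markov chain in which each consecutive pair $(Y_{t-1},Y_t)$ is coupled by the plan on $\{v_{t-1},v_t\}$. A vertex visited twice receives a separate variable at each visit. Define

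$$
N(\omega)=\mathbb E\|Y_k-Y_0\|^2\ge0.
$$

Reversing the walk reverses the chain, so it does not change $N(\omega)$. If $\omega$ is the path from $i$ to $j$ in a spanning tree $T$, then $N(\omega)=\mathbb E_{Q_T}\|X_i-X_j\|^2$.

**Step 2: identifying the two endpoints.** Form a multigraph $G'$ by merging $i$ and $j$ into one vertex $o$. Keep all edges, including a possible loop and parallel edges. Each edge remembers its endpoints in $G$. Consider three families of spanning subgraphs of $G'$:

- $\mathcal F$, the spanning trees;
- $\mathcal U$, the connected subgraphs with exactly one cycle, which may have length one or two;
- $\mathcal S$, the forests with exactly two components.

Adding the pair $\{i,j\}$ is a bijection from $\mathcal F$ to the spanning trees of $G\cup\{ij\}$ that contain this pair. Thus (2) becomes the usual form of Kirchhoff's formula [7, Chapter 4]:

$$
\sum_{F\in\mathcal F}w(F)=Z(c)\,R_c(i,j).\tag{6}
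$$

For $U\in\mathcal U$, let $C(U)$ be its cycle, and let $b(U)$ be the cycle vertex nearest to $o$ in $U$. Traverse the cycle once from $b(U)$, in either direction. No intermediate vertex equals $o$, because $b(U)=o$ whenever $o$ lies on the cycle. The traversal therefore defines a walk $\omega(U)$ in $G$.

Every spanning tree $T$ of $G$ belongs to $\mathcal U$, and $\omega(T)$ is its path between $i$ and $j$. All other members of $\mathcal U$ contribute nonnegative terms, so

$$
Z(c)\,\mathbb E_{Q_c}\|X_i-X_j\|^2\le\sum_{U\in\mathcal U}w(U)\,N(\omega(U)).\tag{7}
$$

Let $\xi_e$ be the increment of the chain along $\omega(U)$ across the edge $e$. Expanding the square, the right side of (7) equals $\Sigma_1+\Sigma_2$, where

$$
\Sigma_1=\sum_{U}w(U)\sum_{e\in C(U)}D_e,\qquad
\Sigma_2=\sum_Uw(U)\sum_{\substack{e,f\in C(U)\\ e\ne f}}\mathbb E\langle\xi_e,\xi_f\rangle .
$$

Sums over $e\ne f$ run over ordered pairs.

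**Step 3: the diagonal terms.** The map $(U,e)\mapsto(U-e,e)$ is a bijection from pairs with $e\in C(U)$ to pairs $(F,e)$ with $F\in\mathcal F$ and $e\notin F$. Hence

$$
\Sigma_1=\sum_{F\in\mathcal F}w(F)\sum_{e\notin F}c_eD_e.\tag{8}
$$

**Step 4: the cross terms.** For $S\in\mathcal S$, let $M$ be the component that does not contain $o$. It is a subtree of $G$, possibly a single vertex. Let $\partial S$ be the set of edges of $G'$ joining the two components. For $e\in\partial S$, let $v_e$ be its endpoint in $M$ and $u_e$ its other endpoint in $G$. With $(X_v)_{v\in M}\sim Q_M$, define

$$
H_e=h_e(X_{v_e}),\qquad h_e(x)=\mathbb E_{\pi_e}\bigl[X_{u_e}-X_{v_e}\mid X_{v_e}=x\bigr].
$$

For fixed $S$, all the $H_e$ are defined on one probability space. Jensen's inequality gives $\mathbb E\|H_e\|^2\le D_e$.

Deleting two distinct cycle edges $e,f$ from $U\in\mathcal U$ leaves some $S\in\mathcal S$ with $e,f\in\partial S$. Conversely, adding two distinct edges of $\partial S$ to $S$ gives a member of $\mathcal U$ whose cycle contains both. These operations are inverse to each other, and $w(U)=w(S)c_ec_f$.

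Fix such a triple. The vertex $b(U)$ is joined to $o$ without using cycle edges, so $b(U)\notin M$. The walk $\omega(U)$ therefore enters $M$ through one of the two edges, say $e$. It follows the unique path in $M$ from $v_e$ to $v_f$, and leaves through $f$.

The variables on this middle path have the law that $Q_M$ assigns to it. Given them, the Markov property makes $\xi_e$ and $\xi_f$ independent, with conditional means $-H_e$ and $H_f$. This includes the case $v_e=v_f$. Therefore

$$
\mathbb E\langle\xi_e,\xi_f\rangle=-\mathbb E_{Q_M}\langle H_e,H_f\rangle .
$$

This formula is symmetric in $e$ and $f$, so it does not matter which edge the walk meets first. Summing over triples and completing the square,

$$
\begin{aligned}
\Sigma_2&=-\sum_{S\in\mathcal S}w(S)\sum_{\substack{e,f\in\partial S\\ e\ne f}}c_ec_f\,\mathbb E\langle H_e,H_f\rangle\\
&=\sum_{S\in\mathcal S}w(S)\Bigl(\sum_{e\in\partial S}c_e^2\,\mathbb E\|H_e\|^2-\mathbb E\Bigl\|\sum_{e\in\partial S}c_eH_e\Bigr\|^2\Bigr)\\
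&\le\sum_{S\in\mathcal S}w(S)\sum_{e\in\partial S}c_e^2D_e .
\end{aligned}
$$

The map $(S,e)\mapsto(S+e,e)$ is a bijection from pairs with $e\in\partial S$ to pairs $(F,e)$ with $F\in\mathcal F$ and $e\in F$. Hence

$$
\Sigma_2\le\sum_{F\in\mathcal F}w(F)\sum_{e\in F}c_eD_e.\tag{9}
$$

**Step 5: conclusion.** For each $F$, (8) counts the edges outside $F$ and (9) counts the edges inside it. By (6),

$$
\Sigma_1+\Sigma_2\le Z(c)\,R_c(i,j)\sum_ec_eD_e.
$$

Substitute this in (7) and divide by $Z(c)$.

For the version with labels, run the chains on the labels and take increments of their features. Every step is unchanged. ∎

### A.3 Proof of Theorem 3

Suppose all $D_e>0$. The feasible set in (4) is a compact simplex on which $Z$ is somewhere positive. So $c^\star$ exists and has connected support.

Fix $e=\{i,j\}$, and let $c'$ be the vertex of the simplex with $c'_e=(m-1)/D_e$. The derivative of $\log Z$ at $c^\star$ in the direction $c'-c^\star$ is nonpositive. By (2) and (3), this says

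$$
\frac{m-1}{D_{ij}}\,R_{c^\star}(i,j)-(m-1)\le0.
$$

Thus $R_{c^\star}(i,j)\le D_{ij}$, and Theorem 2 gives $\mathbb E\|X_i-X_j\|^2\le(m-1)D_{ij}$.

In general, solve (4) with $D_e+\eta$ in place of $D_e$, for $\eta>0$. The solution has $\sum_ec_eD_e\le m-1$ and $R_c(i,j)\le D_{ij}+\eta$. It yields a distribution on spanning trees with costs at most $(m-1)(D_{ij}+\eta)$. Distributions on the finitely many spanning trees form a compact set, and each cost is linear in the distribution. A limit point as $\eta\to0$ proves the claim.

Taking optimal plans gives $r_2\le m-1$. For $m\ge3$, the reverse inequality for the supremum is Theorem 1, applied in a two-dimensional subspace. For $m=2$ it is trivial. ∎

### A.4 Proof of Theorem 4

Write $\log_+x=\max(\log x,0)$. All balls are closed.

**Lemma 7 (Partitions that protect close pairs).** *Let $d$ be a metric on $[m]$ and let $r>0$. There is a random partition with parts of diameter at most $17r$ such that, whenever $0<d(x,y)\le r$,*

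$$
\Pr(x,y\text{ are separated})\le\frac{d(x,y)}r\,\log_+\frac{2m\,d(x,y)}r .
$$

*Proof.* Let $n(x)=|B(x,2r)|$. Give each pair the shortened length

$$
\ell(x,y)=\max\Bigl\{0,\ d(x,y)-\frac r{2\max(n(x),n(y))}\Bigr\},
$$

and let $\rho\le\ell\le d$ be the shortest-path pseudometric of $\ell$. We first show that

$$
d(x,y)\le2\rho(x,y)+r.\tag{10}
$$

Cut a simple path from $x$ to $y$ into consecutive pieces. A piece starting at $z$ ends at the first vertex $z'$ with $d(z,z')>r$. There may be a final incomplete piece, whose endpoints are within distance $r$.

In a complete piece, the edges start at distinct points of $B(z,r)$, and each such point $u$ has $n(u)\ge|B(z,r)|$. The piece is therefore shortened by at most $r/2$ in total. Its $\ell$-length is at least $d(z,z')-r/2\ge d(z,z')/2$. Summing over the pieces proves (10).

Now draw $R$ uniformly from $[3r,4r]$, and independently order the points at random. Assign each $x$ to the first $z$ with $\rho(z,x)\le R$. Parts have $\rho$-diameter at most $8r$, and hence $d$-diameter at most $17r$.

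Fix $x,y$ with $d(x,y)\le r$, and put $n=\max(n(x),n(y))$. List the points as $z_1,\dots,z_m$ in increasing order of $\alpha_k=\min(\rho(z_k,x),\rho(z_k,y))$. Suppose $x$ and $y$ are separated, and let $z_k$ be the first point in the random order whose $\rho$-ball of radius $R$ contains either of them. Then

$$
\alpha_k\le R<\alpha_k+\rho(x,y),
$$

and $z_k$ precedes $z_1,\dots,z_{k-1}$ in the random order. For fixed $k$, these events are independent and have probabilities at most $\rho(x,y)/r$ and $1/k$. The first is impossible for $k\le n$, because then $\alpha_k\le2r$. So

$$
\Pr(x,y\text{ are separated})\le\frac{\rho(x,y)}r\sum_{k=n+1}^m\frac1k\le\frac{\rho(x,y)}r\log\frac mn .
$$

If $\rho(x,y)=0$, we are done. Otherwise $\ell(x,y)>0$, so $n>r/(2d(x,y))$. The lemma follows. ∎

We now prove the theorem. Give equal laws the same sample, so that we may assume $d(i,j)=W_q(P_i,P_j)$ is a metric on $[m]$. Use optimal plans. By Minkowski's inequality, the cost of the pair $(i,j)$ under $Q_T$ is at most $d_T(i,j)^q$, where $d_T$ is path length in $T$. It suffices to construct a random spanning tree with $\mathbb E\,d_T(i,j)^q\le C_qm^{q-1}d(i,j)^q$.

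For each $k\in\mathbb Z$, draw a partition $\mathcal P_k$ from Lemma 7 with $r=2^k$. It has one part for all large $k$, and consists of singletons for all sufficiently negative $k$. Let $\mathcal Q_k$ be the common refinement of the $\mathcal P_l$ with $l\ge k$. Call the smallest index in a part its leader.

Join the leader of each part of $\mathcal Q_k$ to the leader of the part of $\mathcal Q_{k+1}$ containing it, when the two differ. Every index except $1$ receives exactly one edge to a smaller index, so this is a spanning tree. An edge created between levels $k$ and $k+1$ has length at most $17\cdot2^{k+1}$.

Fix $i\ne j$, write $d=d(i,j)$, and let $K$ be the largest $k$ for which $\mathcal P_k$ separates them. They lie in one part of $\mathcal Q_{K+1}$, so

$$
d_T(i,j)\le2\sum_{k\le K}17\cdot2^{k+1}=136\cdot2^K .
$$

With $t_k=2^k/d$, Lemma 7 gives

$$
\mathbb E\,2^{Kq}\le d^q\Bigl(1+\sum_{k:\,1\le t_k\le2m}t_k^{\,q-1}\log\frac{2m}{t_k}\Bigr).
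$$

Number the values $t_k$ in this sum in decreasing order by $s=0,1,\dots$. The $s$-th lies in $(2m\,2^{-s-1},\,2m\,2^{-s}]$. The sum is therefore at most

$$
(2m)^{q-1}\sum_{s\ge0}(s+1)2^{-s(q-1)}=\frac{(2m)^{q-1}}{(1-2^{1-q})^2}.
$$

This proves the upper bound. Theorem 1 gives the matching order. ∎

### A.5 Proof of Corollary 5

For part 1, apply Theorem 3 to the centered laws and add the means back. The squared Wasserstein distance between the centered laws is $v_{ij}$.

For part 2, multiply the pairwise bounds by $a_{ij}$ and sum.

For part 3, take the marginals and plans of an optimal solution of the relaxation. The proof of Theorem 3 applies to labels, since Theorem 2 does. The resulting joint law preserves every expected unary cost and multiplies every pairwise cost by at most $m-1$. Some assignment costs no more than this expectation.

Sharpness is trivial for $m=2$. For $m\ge3$, use the rotor. Its laws are centered, which settles part 1. For parts 2 and 3, put unit weights on the $m$ neighboring pairs. In part 3, take the atoms as labels and features, and set $\theta_i=0$. The pairwise plans have total cost $ms_1^2$, while every assignment obeys (5). The ratio of these two quantities tends to $m-1$. ∎

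### A.6 Proof of Theorem 6

We reduce from graph 3-colorability, which is NP-complete [4]. Let the graph have vertex set $V$, $k\ge1$ edges, and no isolated vertices. Let $L$ be the least even integer with $L\ge(8k^2)^{\lceil1/\varepsilon\rceil}$. Work in $\mathbb R^{3|V|}$, with an orthonormal basis $\mathbf e_{u,a}$ indexed by vertices $u$ and colors $a\in\{1,2,3\}$.

For each vertex $u$, include the law of $\mathbf e_{u,a}$ with $a$ uniform. For each edge $uv$, oriented arbitrarily, and each $t=1,\dots,L-1$, include the law of

$$
(1-t/L)\,\mathbf e_{u,a}+(t/L)\,\mathbf e_{v,b},
$$

where $(a,b)$ is uniform on the six ordered pairs of distinct colors. With the two vertex laws at $t=0$ and $t=L$, each edge gives a chain with $L$ consecutive pairs. The number of laws is $m=|V|+k(L-1)$, so $L<m\le2kL$. For fixed $\varepsilon$ the construction has polynomial size.

Each sample has the form $\sum_u\alpha_u\mathbf e_{u,a_u}$, where the coefficients $\alpha_u\ge0$ are determined by its law. Two samples are at squared distance at least $\sum_u(\alpha_u-\alpha'_u)^2$, with equality when their colors agree at every shared vertex. In particular, consecutive laws of a chain have $W_2^2=2/L^2$. The optimal costs of the $kL$ consecutive pairs sum to $2k/L$.

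**Colorable graphs.** Apply a uniformly random permutation of the colors to a proper coloring, and use the result in every law. The marginals are correct, and every pair attains the lower bound above. Thus $r_2=1$, and the minimum total cost of the consecutive pairs is $2k/L$.

**Non-colorable graphs.** Choose any atom of each law. The vertex atoms define a coloring, so some edge $uv$ has the same color $a$ at both ends. The atom at $t=L/2$ on its chain uses two distinct colors, so at least one of them differs from $a$. By symmetry, suppose it is the color of $u$.

Then the color of $u$ changes between some $t$ and $t+1\le L/2$. Both coefficients of $u$ are at least $1/2$ there, so these two atoms are at squared distance at least $1/2$. Every coupling therefore has total cost at least $1/2$ on the consecutive pairs. It follows that

$$
r_2\ \ge\ \frac{1/2}{2k/L}=\frac L{4k}\ \ge\ \frac m{8k^2}\ >\ m^{1-\varepsilon},
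$$

where the last step uses $m^\varepsilon>L^\varepsilon\ge8k^2$. The same gap separates the two cases for the weighted objective with unit weights on consecutive pairs. ∎
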